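\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Av}{\mathbf{A}}\newcommand{\Ev}{\mathbf{E}}
\newcommand{\Gv}{\mathbf{G}}\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Mv}{\mathbf{M}}\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Sv}{\mathbf{S}}\newcommand{\Tv}{\mathbf{T}}
\newcommand{\Vv}{\mathbf{V}}\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Xv}{\mathbf{X}}\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\Bm}{\mathrm{B}}\newcommand{\Qm}{\mathrm{Q}}
\newcommand{\Rm}{\mathrm{R}}\newcommand{\Om}{\mathrm{O}}
\newcommand{\Ebb}{\mathbb{E}}\newcommand{\Real}{\mathbb{R}}
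\newcommand{\Ecal}{\mathcal{E}}\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\maxnorm}[1]{\lVert#1\rVert_{\max}}

\title{Randomized Low Rank and Low Precision Factorization:\\
A Short Proof of a Corrected Error Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large matrix that is close to low rank can be stored as a product of two thin,
quantized factors. The LPLR algorithm of Saha, Srivastava and Pilanci computes
such factors from a Gaussian sketch. Their main theorem says that, for specified
dynamic ranges and bit-budgets, quantization adds at most $\epsilon$ to the
classical error bound of the randomized rangefinder. We show that this theorem is
false as printed: a diagonal matrix violates it, and no choice of ranges rescues
its bit-budgets. We then prove the same error bound, with the same constant, for
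corrected parameters. The proof compares the computed right factor with one
explicit competitor. It needs only additivity of variance and facts about scalar
Gaussian and $\chi^2$ variables. With the original treatment of saturation, it
applies whenever the rank is at least the sketch size. If out-of-range columns
are instead refitted, it applies to every matrix and involves no condition
number. Lower bounds show that the dimension dependence of the corrected
bit-budgets is nearly optimal for this algorithm under mild oversampling.
\end{abstract}

\section{Introduction}

Low-rank approximation reduces how many numbers are needed to describe a matrix,
and quantization reduces the cost of each number. The {\bf LPLR} algorithm of
Saha, Srivastava and Pilanci \cite{ssp} does both. It approximates
$\Av\in\Real^{n\times d}$ by $\Lv\Rv$, where $\Lv\in\Real^{n\times m}$ is a
quantized sketch of $\Av$ and $\Rv\in\Real^{m\times d}$ holds quantized least
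squares coefficients. The main theorem of \cite{ssp} (Thm.~3.2 there, stated
formally as Thm.~G.2) prescribes the two quantizers and concludes, for
$m\ge k+2$, that
\begin{equation}\label{eq:goal}
  \Ebb\fro{\Lv\Rv-\Av}^2\le
  \Bigl(1+\frac{k}{m-k-1}\Bigr)\fro{\Av_k-\Av}^2+\epsilon ,
\end{equation}
where $\Av_k$ is a best rank-$k$ approximation of $\Av$.

In this work we give a short, self-contained proof of \eqref{eq:goal}.
{\it It is not a proof of the printed statement, because that statement is false}
(Prop.~\ref{prop:false}). We keep the conclusion, the assumption on the rows of
$\Av$, every sketch size $m\ge k+2$, and the range of the first quantizer. We
correct the bit-budget of the first quantizer and the range of the second. The
second bit-budget is the same function of that range as in \cite{ssp}. None of
these three parameters can be left at its printed value
(Props.~\ref{prop:false} and~\ref{prop:lower}).

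\subsection{Related Works}

{\bf Randomized low-rank approximation}:
Without quantization, \eqref{eq:goal} with $\epsilon=0$ is due to Halko,
Martinsson and Tropp \cite[Thm.~10.5 and its proof]{hmt}; Epperly and Webber
\cite{ew} found its sharp rank-dependent form. Our competitor \eqref{eq:X} is the
standard one in this literature \cite{hmt,bdm}, and \cite{ssp} also uses it, to
pass to a sketched regression problem. Rangefinders with inexact sketches have
been analyzed for floating point errors by Connolly, Higham and Pranesh
\cite{chp}, and for general additive perturbations by Boull\'e, Halikias and
Townsend \cite{bht}.

\medskip\noindent
{\bf Quantized factorizations}:
The closest work is \cite{ssp}. We take from it the algorithm, the union bound
for the first quantizer, the use of unbiasedness to separate the second
quantizer, and the idea of charging $\fro{\Av}^2$ to rare failures. The follow-up
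\cite{caldera} analyzes an SVD-based, calibration-aware variant. Sao et al.\
\cite{sao} use second-moment identities for products of dithered factors on an
unbounded lattice. We too use an unbounded lattice, but only as a proof device.
We know of no earlier correction or alternative proof of the theorem in
\cite{ssp}.

\section{The Algorithm}

\subsection{Uniformly dithered quantizer}

A quantizer $\Qm$ with {\it dynamic range} $\rho$ and {\it bit-budget} $\Bm$ has
$2^{\Bm}$ equally spaced points from $-\rho$ to $\rho$. These are the odd
multiples of $\eta=\rho/(2^{\Bm}-1)$ in that interval. We define $\Qm(x)$ for
{\it every} real $x$ by rounding to one of the two adjacent odd multiples of
$\eta$, with the probabilities that make the mean equal to $x$. The two outcomes
are $2\eta$ apart, so
\begin{equation}\label{eq:dither}
  \Ebb\,\Qm(x)=x,\qquad \Ebb(\Qm(x)-x)^2\le\eta^2,\qquad |\Qm(x)-x|\le2\eta .
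\end{equation}
For $|x|\le\rho$ this is the $\Bm$-bit quantizer of \cite{ssp}. For $|x|>\rho$
we say that $\Qm$ {\it saturates}. Such values are never stored, but having them
defined lets us use \eqref{eq:dither} without conditioning on non-saturation.
The entries of a matrix are rounded independently. The second quantizer $\Qm'$
has parameters $\rho',\Bm',\eta'$.

\subsection{LPLR and the treatment of saturation}

Write $\Mv_j$ for the $j$th column of a matrix $\Mv$. The algorithm is as
follows.
\begin{enumerate}
\item Draw $\Sv\in\Real^{d\times m}$ with independent $\Ncal(0,1/m)$ entries and
      set $\Lv=\Qm(\Av\Sv)$.
\item Compute the least squares coefficients $\Wv=\Lv^\dagger\Av$.
\item Return $\Lv$ and $\Rv=\Qm'(\Wv)$.
\end{enumerate}
If $\Qm$ saturates, the run {\it aborts}: as in \cite{ssp}, the output is the
zero matrix, which we record as $\Rv=\mathbf 0$. If $\Wv$ would saturate $\Qm'$,
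we consider two rules.
\begin{itemize}
\item {\bf Refit}: replace each column $\Wv_j$ that has an out-of-range entry by
      a minimizer of $\norm{\Lv\wv-\Av_j}$ over the Euclidean ball
      $\norm{\wv}\le\rho'$, and continue with step~3.
\item {\bf Abort}: output zero. This is the convention of \cite{ssp}.
\end{itemize}
The rules agree on every run without saturation. Given the thin SVD of $\Lv$, a
refit is a scalar search for a ridge parameter \cite{gvl}. It needs no SVD of
$\Av$.

\section{Approximation Error Analysis}

We work under the assumption made in \cite{ssp}.

\begin{assumption}\label{asm}
Every row of $\Av$ has Euclidean norm at most $\Rm$.
\end{assumption}

Throughout the paper we put
\begin{equation}\label{eq:params}
  \alpha=\frac{k}{m-k-1},\qquad \delta=\frac{\epsilon}{8n\Rm^2},\qquad
  \Lambda=\log\frac{2nm}{\delta},\qquad \rho=\Rm\sqrt{\frac{2\Lambda}{m}} .
\end{equation}
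This $\rho$ is exactly the first dynamic range of \cite{ssp}.

\begin{theorem}\label{thm:informal}
{\bf (Corrected LPLR guarantee, informal)}
Let $\Rm=\Om(1)$ and let $\epsilon$ be small. Suppose that
$m-k\ge\max\{2,k,\log(m/\delta)\}$. Then LPLR with refitting and $\rho'=7$
satisfies \eqref{eq:goal} using
\[
  \Bm=\tfrac12\log_2\frac{n\Lambda}{\epsilon}+\Om(1)
  \quad\text{and}\quad
  \Bm'=\tfrac12\log_2\frac{nd}{\epsilon}+\Om(1)
\]
bits per entry, whatever the spectrum of $\Av$.
\end{theorem}

The formal version is Thm.~\ref{thm:formal}. It has explicit constants, allows
every $m\ge k+2$, and treats both saturation rules.

\subsection{Analysis outline}

The proof is in Apps.~\ref{app:prelim}--\ref{app:main}. Let
$\Vv\in\Real^{d\times k}$ hold the top $k$ right singular vectors of $\Av$, so
that $\Av_k=\Av\Vv\Vv^\top$. Define
\begin{equation}\label{eq:X}
  \Gv=\Vv^\top\Sv,\qquad \Xv=\Gv^\dagger\Vv^\top .
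\end{equation}
The $k\times m$ matrix $\Gv$ has independent $\Ncal(0,1/m)$ entries. Almost
surely $\Gv\Gv^\dagger=\mathbf I$, and hence $\Av_k\Sv\Xv=\Av_k$. Two
observations do the work.

First, given $\Gv$, the columns of $\Lv-\Av_k\Sv$ are independent and centered.
The spectral tail and the rounding error therefore form a single noise term, and
one variance computation bounds $\Ebb\fro{\Lv\Xv-\Av}^2$.

Second, $\Wv$ fits $\Av$ at least as well as $\Xv$ does, unless some Gaussian
vector is unusually close to an independent subspace. That is a lower-tail event
for a $\chi^2$ variable.

The argument of \cite{ssp} uses the error formula for sketched least squares,
the mean of an inverse Wishart matrix, concentration of extreme Gaussian singular
values, and a spectral norm bound for subgaussian matrices. None of these is
needed here, under either rule.

\subsection{Comparison with the published statement}

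Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $\Av$. Put
$\gamma=d/m$ and $t=\sqrt{2\log(32n\Rm^2/\epsilon)/m}$. Thm.~G.2 of \cite{ssp}
asserts \eqref{eq:goal} for $0<\epsilon\le4n\Rm^2(\sigma_1/\sigma_r)^2/\gamma$,
with
\begin{equation}\label{eq:old}
  \rho'=\frac{2\kappa}{\sqrt\gamma-1-t},\qquad
  \kappa=\min\Bigl\{\frac{\sigma_1}{\sigma_r},\;
  \frac{\sigma_1}{\sigma_k}\Bigl(1-\frac{\sigma_{k+1}}{\sigma_k}\cdot
  \frac{\sqrt\gamma+1+t}{\sqrt\gamma-1-t}\Bigr)^{-1}\Bigr\},
\end{equation}
and with the bit-budgets in Tab.~\ref{tab}. This range is too small.

\begin{table}[t]
\centering\small
\caption{\small Published and corrected parameters, for
$\epsilon\le4\alpha n\Rm^2$. The last two rows are lower thresholds. The
published theorem also has a second, spectrum-dependent threshold $\Bm_2$ for
$\Bm$, as does our result for the abort rule.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.8}
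\begin{tabular}{ccc}
\toprule
 & \cite[Thm.~G.2]{ssp} & Thm.~\ref{thm:formal}, refit rule\\
\midrule
$\rho$ & $\Rm\sqrt{2\Lambda/m}$ & $\Rm\sqrt{2\Lambda/m}$\\
$\rho'$ & $2\kappa/(\sqrt\gamma-1-t)$
        & $\sqrt{\frac{em}{m-k+1}}\,(m/\delta)^{1/(m-k+1)}$\\
$2^{\Bm}-1$
  & $2\Rm\sqrt{\frac{2n\Lambda}{\epsilon}\cdot
      \frac{(\sigma_1/\sigma_k)^2m}{d-m-1}}$
  & $2\Rm\sqrt{\frac{2n\Lambda}{\epsilon}\cdot\frac{k}{m-k-1}}$\\
$2^{\Bm'}-1$ & $2\Rm\rho'\sqrt{nd/\epsilon}$ & $2\Rm\rho'\sqrt{nd/\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:false}
{\bf (Counterexample)}
Fix $m\ge3$ and $0<\epsilon<1$. Let $n=d$, $k=1$, $\Rm=1$ and
$\Av=\operatorname{diag}(1,1/d,\dots,1/d)$. For all large $d$, LPLR with the
range \eqref{eq:old} violates \eqref{eq:goal}, for all bit-budgets and under
either saturation rule.
\end{proposition}

\begin{proof}
The condition on $\epsilon$ reads $\epsilon\le4md^2$, so it holds. As
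$d\to\infty$ we have $\kappa\to1$, $\rho'=\Om(d^{-1/2})$ and
$\rho=\Om(\sqrt{\log d})$. Every possible output satisfies
$|(\Lv\Rv)_{11}|\le m\rho\rho'\to0$. The left side of \eqref{eq:goal} is
therefore at least $1-o(1)$, while the right side is at most $2/d+\epsilon$.
\end{proof}

For instance, $m=3$, $\epsilon=1/4$ and $d=10^6$ give $m\rho\rho'<0.05$. The
squared error then always exceeds $0.9$, against a claimed bound below $0.26$.
The same proof refutes the informal Thm.~3.2 of \cite{ssp}. It is unaffected if
saturation is handled by clipping or by restarting.

The gap in \cite{ssp} lies in two steps. The proof of Lemma~E.2 there equates
$\sigma_{\min}(\Vv^\top\Sv)$ with $\sigma_{\min}(\Sv)$. The proof of Lemma~F.1
there inverts an $m\times m$ matrix which, in the application, has rank $k<m$.
Both steps give the $k\times m$ matrix $\Gv$ the singular values of a
$d\times m$ Gaussian matrix, and so gain a factor that grows with $d$.

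\section{Conclusions}

The bound \eqref{eq:goal} holds for LPLR once the quantizers are correctly sized,
and it follows from one comparison and one variance inequality. Refitting
out-of-range columns removes all dependence on condition numbers. The correction
has a price: in the worst case, each factor needs about $\frac12\log_2d$ more
bits per entry than was claimed.

\appendix

\section{Notations}

We write $\norm{\cdot}$ for the Euclidean norm, $\maxnorm{\cdot}$ for the largest
absolute entry, $\dagger$ for the pseudo-inverse, and $\chi^2_q$ for a
chi-squared variable with $q$ degrees of freedom. The rows of $\Vv$ are
$\vv_1,\dots,\vv_d\in\Real^k$. They satisfy $\norm{\vv_j}\le1$ and
$\sum_j\norm{\vv_j}^2=k$, and the columns of $\Xv$ are
$\Xv_j=\Gv^\dagger\vv_j$. The first rounding error is $\Ev=\Lv-\Av\Sv$. For an
integer $q\ge1$, let
\[
  h_q=\sqrt{\frac{em}{q}}\,\Bigl(\frac m\delta\Bigr)^{1/q}.
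\]

\section{Preliminaries}\label{app:prelim}

The facts in this section are standard. Suppose a random matrix $\Zv$ has
independent centered columns with $\Ebb\norm{\Zv_j}^2\le\tau$. For fixed $\Mv$
and $\Tv$, the cross terms vanish when the square is expanded, so
\begin{equation}\label{eq:var}
  \Ebb\fro{\Zv\Mv-\Tv}^2\le\fro{\Tv}^2+\tau\fro{\Mv}^2 .
\end{equation}
Next, $\Ebb[1/\chi_q^2]=1/(q-2)$ for $q\ge3$. For $q\ge1$ and $y>0$, Markov's
inequality with $\lambda=q/(2y)$ gives
$\Pr(\chi^2_q<y)\le e^{\lambda y}(1+2\lambda)^{-q/2}\le(ey/q)^{q/2}$. In terms of
$h_q$, this says
\begin{equation}\label{eq:chi}
  \Pr\bigl(\chi_q^2<mx^2/h_q^2\bigr)\le x^q\,\delta/m\qquad(x\ge0).
\end{equation}
Part (i) of the next lemma is the observation behind the negative second moment
identity of \cite{tv}.

\begin{lemma}\label{lem:pinv}
{\bf (Pseudo-inverses and distances)}
{\rm(i)} If $\Mv$ has linearly independent columns, then the norm of row $j$ of
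$\Mv^\dagger$ is the reciprocal of the distance from $\Mv_j$ to the span of the
other columns.
{\rm(ii)} Each $\norm{\Xv_j}^2$ has the law of $m\norm{\vv_j}^2/\chi^2_{m-k+1}$.
In particular, $\Ebb\fro{\Xv}^2=\alpha m$.
\end{lemma}

\begin{proof}
(i) The row lies in the column space of $\Mv$, is orthogonal to the other
columns, and has inner product $1$ with $\Mv_j$. So it equals
$\mathbf z^\top/\norm{\mathbf z}^2$, where $\mathbf z$ is the component of
$\Mv_j$ orthogonal to the other columns.

(ii) By rotation invariance of $\Gv$, we may take $\vv_j$ along the first
coordinate axis. Now apply (i) to $\Gv^\top$. The squared distance from its first
column to the span of the other $k-1$ has the law of $\chi^2_{m-k+1}/m$. Summing
the means over $j$ gives $mk/(m-k-1)$.
\end{proof}

\section{Dynamic range of quantizers}\label{app:range}

We work in either of two settings.
\begin{itemize}
\item[(a)] {\bf Refit rule, any rank}: $\rho'\ge h_q$, where $q=m-k+1$.
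\item[(b)] {\bf Abort rule, rank at least $m$}: for some $p$ with
$m\le p\le\operatorname{rank}(\Av)$, and $q=p-m+1$,
\[
  \rho'\ge2h_q\,\sigma_1/\sigma_p\qquad\text{and}\qquad
  2^{\Bm}-1\ge4h_q\,\rho\sqrt n/\sigma_p .
\]
\end{itemize}

\begin{lemma}\label{lem:good}
{\bf ($\Wv$ fits at least as well as $\Xv$)}
In either setting, let $\Ecal$ be the event that the run does not abort and
$\fro{\Lv\Wv-\Av}\le\fro{\Lv\Xv-\Av}$. Then $\Pr(\Ecal^c)\le2\delta$.
\end{lemma}

\begin{proof}
The entries of $\Av\Sv$ are centered Gaussians with variance at most $\Rm^2/m$.
So $\Qm$ saturates with probability at most $2nm\,e^{-m\rho^2/(2\Rm^2)}=\delta$.
In each setting we exclude one more event of probability at most $\delta$.

{\bf Setting (a)}: Each $\Wv_j$, refitted or not, fits $\Av_j$ at least as well
as any vector of norm at most $\rho'$. It therefore suffices that
$\norm{\Xv_j}\le\rho'$ for all $j$. By Lemma~\ref{lem:pinv}(ii) and
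\eqref{eq:chi}, this fails with probability at most
\begin{equation}\label{eq:union}
  \frac\delta m\sum_j\Bigl(\frac{h_q\norm{\vv_j}}{\rho'}\Bigr)^q
  \le\frac\delta m\sum_j\norm{\vv_j}^2\le\delta .
\end{equation}

{\bf Setting (b)}: Since $\Lv^\dagger\Av$ is a least squares solution, it
suffices that $\maxnorm{\Lv^\dagger\Av}\le\rho'$. Fix $j$ and condition on the
other $m-1$ columns of $\Lv$, which are independent of $\Sv_j$. In the span of
the top $p$ left singular vectors of $\Av$, choose $q=p-m+1$ orthonormal vectors
orthogonal to those columns, and collect them in $\Yv$. The centered Gaussian
vector $\Yv^\top\Av\Sv_j$ has covariance at least $(\sigma_p^2/m)\mathbf I_q$. By
\eqref{eq:chi}, its norm is at least $\sigma_p/h_q$ except with probability
$\delta/m$. When it is, the distance from $\Lv_j$ to the span of the other
columns is at least
\[
  \norm{\Yv^\top\Lv_j}\ge\sigma_p/h_q-\norm{\Ev_j}
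  \ge\sigma_p/h_q-2\eta\sqrt n\ge\sigma_p/(2h_q).
\]
Except with probability $\delta$, this holds for all $j$. Then
Lemma~\ref{lem:pinv}(i) shows that each row of $\Lv^\dagger\Av$ has norm at most
$2h_q\sigma_1/\sigma_p\le\rho'$.
\end{proof}

\section{LPLR algorithm: Approximation error analysis}\label{app:main}

\begin{theorem}\label{thm:formal}
{\bf (Corrected LPLR guarantee, formal)}
Let $\Av\in\Real^{n\times d}$ satisfy Asm.~\ref{asm}, let $1\le k\le\min\{n,d\}$
and $m\ge k+2$, and let $0<\epsilon<16\Rm^2n^2m$, so that $\Lambda>0$. Take
$\rho$ from \eqref{eq:params}, assume setting {\rm(a)} or {\rm(b)} of
App.~\ref{app:range}, and suppose that
\[
  2^{\Bm}-1\ge\sqrt{2\Lambda}\,
  \max\Bigl\{1,\;2\Rm\sqrt{\frac{\alpha n}{\epsilon}}\Bigr\},
  \qquad
  2^{\Bm'}-1\ge2\Rm\rho'\sqrt{\frac{nd}{\epsilon}} .
\]
Then, with the expectation taken over the sketch and both quantizers,
\[
  \Ebb\fro{\Lv\Rv-\Av}^2\le
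  \Bigl(1+\frac{k}{m-k-1}\Bigr)\fro{\Av_k-\Av}^2+\epsilon .
\]
\end{theorem}

\begin{proof}
The conditions on the bit-budgets say precisely that
\begin{equation}\label{eq:steps}
  m\eta^2\le\Rm^2,\qquad \alpha nm\eta^2\le\epsilon/4,\qquad
  nd\,\Rm^2\eta'^2\le\epsilon/4 .
\end{equation}

{\bf The left factor}: Put $\Tv=\Av-\Av_k$ and $\Zv=\Lv-\Av_k\Sv=\Tv\Sv+\Ev$.
Since $\Av_k\Sv\Xv=\Av_k$, we have $\Lv\Xv-\Av=\Zv\Xv-\Tv$. Condition on $\Gv$,
which fixes $\Xv$. The columns of $\Zv$ remain independent, because the pairs
$(\Sv_j,\Ev_j)$ are independent and $\Gv_j$ depends only on $\Sv_j$. The Gaussian
matrix $\Tv\Sv$ is independent of $\Gv$, because $\Tv\Vv=\mathbf 0$. Also
$\Ebb[\Ev\mid\Sv]=\mathbf 0$ by \eqref{eq:dither}. So each $\Zv_j$ is
conditionally centered, with second moment at most $\fro{\Tv}^2/m+n\eta^2$. By
\eqref{eq:var}, Lemma~\ref{lem:pinv}(ii) and \eqref{eq:steps},
\begin{equation}\label{eq:left}
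  \Ebb\fro{\Lv\Xv-\Av}^2
  \le\fro{\Tv}^2+\Bigl(\frac{\fro{\Tv}^2}{m}+n\eta^2\Bigr)\alpha m
  \le(1+\alpha)\fro{\Tv}^2+\frac\epsilon4 .
\end{equation}

{\bf The right factor}: Condition on $\Sv$ and $\Lv$, which determine $\Wv$ and
the event $\Ecal$ of Lemma~\ref{lem:good}. An aborted run lies outside $\Ecal$
and has squared error $\fro{\Av}^2$. On any other run, the rows of
$\Qm'(\Wv)-\Wv$ are independent and centered. The transpose of \eqref{eq:var}
then bounds the expected squared error by
$\fro{\Lv\Wv-\Av}^2+d\eta'^2\fro{\Lv}^2$. The first term is at most
$\fro{\Lv\Xv-\Av}^2$ on $\Ecal$. It is always at most $\fro{\Av}^2$, because zero
is a candidate for each column of $\Wv$. Hence
\begin{equation}\label{eq:right}
  \Ebb\fro{\Lv\Rv-\Av}^2\le\Ebb\fro{\Lv\Xv-\Av}^2
  +d\eta'^2\,\Ebb\fro{\Lv}^2+\fro{\Av}^2\Pr(\Ecal^c).
\end{equation}

{\bf Adding the terms}: We have
$\Ebb\fro{\Lv}^2\le\fro{\Av}^2+nm\eta^2\le2n\Rm^2$, so the second term of
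\eqref{eq:right} is at most $\epsilon/2$. The third is at most
$2\delta n\Rm^2=\epsilon/4$ by Lemma~\ref{lem:good}. Together with
\eqref{eq:left}, this proves the theorem.
\end{proof}

\subsection{Informal version of Thm.~\ref{thm:formal}}

If $m-k\ge\max\{2,k,\log(m/\delta)\}$, then $\alpha\le2$ and
$h_{m-k+1}\le e\sqrt{2e}<7$. Setting (a) then gives Thm.~\ref{thm:informal}.

\begin{remark}
The factor $\sqrt{m/d}$ in the published range, and the resulting saving in
$\Bm'$, can be recovered in two cases. If $\Av$ has full column rank and
$d\ge\max\{2m,\log(m/\delta)\}$, then setting (b) with $p=d$ allows
$\rho'=\Om\bigl((\sigma_1/\sigma_d)\sqrt{m/d}\bigr)$. Under the refit rule, the
left side of \eqref{eq:union} is still at most $\delta$ for
$\rho'=h_q(d/m)^{1/q}\max_j\norm{\vv_j}$. This range is $\Om(\sqrt{k/d})$ when
$\max_j\norm{\vv_j}^2=\Om(k/d)$ and $q\ge\max\{m/2,\log(d/\delta)\}$.
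\end{remark}

\section{Lower bounds on the bit-budgets}

This section is not used in the proof of Thm.~\ref{thm:formal}. It shows that
changing the ranges alone cannot repair the published theorem.

\begin{proposition}\label{prop:lower}
{\bf (Necessary bit-budgets)}
Let $d\ge2$, and let $\Av\in\Real^{n\times d}$ have ones in its first column and
zeros elsewhere. For all ranges $\rho,\rho'>0$, all bit-budgets, and either
saturation rule,
\[
  \Ebb\fro{\Lv\Rv-\Av}^2\ge\max\Bigl\{
  \frac{n}{1+m(2^{\Bm'}-1)^2/(d-1)},\;\;
  \Bigl\lfloor\frac{n}{m+1}\Bigr\rfloor\frac{4^{-\Bm}}{m^2\,4^{m(m+2)}}\Bigr\}.
\]
\end{proposition}

\begin{proof}
{\bf The bound involving $\Bm'$}: An aborted run has squared error $n$. On any
other run, condition on $\Sv$ and $\Lv$. Put $y=\sqrt m\,\rho'\fro{\Lv}$ and
$b=(d-1)/(m(2^{\Bm'}-1)^2)$. The last $d-1$ columns of $\Wv$ vanish, so their
entries are rounded to independent symmetric values $\pm\eta'$. They contribute
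$(d-1)\eta'^2\fro{\Lv}^2=by^2$ to the expected squared error. The first column of
$\Lv\Rv$ has norm at most $y$, so it contributes at least
$\max\{\sqrt n-y,0\}^2$. The minimum of the sum over $y\ge0$ is $n/(1+1/b)$.

{\bf The bound involving $\Bm$}: Every row of $\Av\Sv$ equals the first row
$(s_1,\dots,s_m)$ of $\Sv$. The density of $|s_j|$ is decreasing. So with
probability at least $1/4$, the number $|s_j|$ lies in the first quarter of one
of the intervals $[2i\eta,2(i+1)\eta]$, $i\ge0$. In that case each of the two
roundings of $s_j$ has probability at least $1/4$.

Take a block of $m+1$ rows, labelled $0,\dots,m$. With probability at least
$4^{-m}4^{-m(m+1)}$, row $0$ is rounded down in every coordinate, and each row
$j\ge1$ is rounded up in coordinate $j$ only. Suppose this happens. Put
$\wv=\Rv_1$, $f_i=(\Lv\wv)_i-1$ and $f=\max_{0\le i\le m}|f_i|$. If the run
aborts, then $f=1$. Otherwise $f_j-f_0=2\eta w_j$, so $|w_j|\le f/\eta$ and
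\[
  1\le|f_0|+|(\Lv\wv)_0|\le f+m\rho f/\eta\le m2^{\Bm}f .
\]
In both cases the block contributes at least $m^{-2}4^{-\Bm}$ to the squared
error. Summing over $\lfloor n/(m+1)\rfloor$ disjoint blocks finishes the proof.
\end{proof}

For this matrix, with $k=\Rm=1$, the right side of \eqref{eq:goal} is
$\epsilon$. Fix $m\ge3$ and $\epsilon<1$, and let $n=d\to\infty$. Then
\eqref{eq:goal} forces
\[
  \Bm\ge\tfrac12\log_2n-\Om(1)\qquad\text{and}\qquad\Bm'\ge\log_2n-\Om(1).
\]
The thresholds of \cite[Thm.~G.2]{ssp} are only $\Om(\log\log n)$ for $\Bm$,
including the threshold $\Bm_2$, and $\frac12\log_2n+\Om(1)$ for $\Bm'$. Each is
therefore insufficient, whatever the other parameters are. In setting (a), our
thresholds exceed the necessary values for this matrix by $\Om(\log\log n)$ bits
for $\Bm$, and by $\log_2(\rho'\sqrt m)+\Om(1)$ bits for $\Bm'$.

\section{Limitations and further discussions}

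{\bf The abort rule when the rank is below $m$}:
Settings (a) and (b) leave out this combination. Here $\Av\Sv$ is rank deficient,
so the small singular values of $\Lv$ come from rounding alone, an effect studied
in \cite{dexter}. We obtain \eqref{eq:goal} in this case only with a much larger
range.

Suppose $\Qm$ does not saturate. Then $\Lv/\eta$ is a nonzero integer matrix with
spectral norm at most $K=2^{\Bm}\sqrt{nm}$. Up to sign, the product of its
squared nonzero singular values is a coefficient of the characteristic polynomial
of its Gram matrix, so this product is at least $1$. It follows that
$\maxnorm{\Lv^\dagger\Av}\le\sigma_1K^{m-1}/\eta$. With this value as $\rho'$,
the second quantizer does not saturate, so Lemma~\ref{lem:good} and
Thm.~\ref{thm:formal} hold under the abort rule for every $\Av$. The cost is that
$\Bm'$ grows by a factor of order $m$. We do not know whether this factor can be
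avoided without refitting.

\medskip\noindent
{\bf Scope of the correction}:
Our counterexamples concern the worst-case guarantee with prescribed ranges and
bit-budgets. They say nothing against the experiments of \cite{ssp}. We have not
optimized the dependence on $m$ in the lower bound for $\Bm$.

\end{document}
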